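\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=2pt}

\title{Asymptotic Coverage of Expected Improvement with Smooth Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
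Expected Improvement (EI) is a standard rule for optimizing an expensive, noise-free black box. Its queries are known to fill the domain when the kernel has the No-Empty-Ball (NEB) property, which popular smooth kernels lack. Which kernels make EI visit every region of the domain? We study this question for isotropic kernels with a regular spectrum and objectives in their reproducing kernel Hilbert space. The NEB property is equivalent to the convergence of a logarithmic integral, but it is not the right threshold. In dimension one, the queries are dense for every objective if and only if the kernel is not analytic. In higher dimensions, they are dense for every kernel, provided the maxima are isolated and of finite order. For the squared exponential kernel this proviso cannot be dropped, and EI is inconsistent on smooth functions in every dimension. With this kernel and a single interior maximizer, the cumulative regret of EI is bounded in dimension one and linear in all other dimensions.
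\end{abstract}

\section{Introduction}

Tuning a costly deterministic simulator amounts to maximizing a black-box function $f:\X\to\R$, with $\X\subset\R^d$, from few exact evaluations. Expected Improvement (EI) does so by modeling $f$ as a Gaussian Process (GP) with kernel $k$ and querying the point with the largest expected gain over the best value so far \citep{mockus,jones}. A basic requirement on a global optimizer is that its queries be dense in $\X$. If a ball is never queried, a higher peak can be hidden there without changing the run \citep{torn}.

Two results frame what is known about the density of EI queries. In the positive direction, \citet{vba} proved that they are dense for every $f$ in the Reproducing Kernel Hilbert Space (RKHS) of $k$ if $k$ has the No-Empty-Ball (NEB) property. They established this property for spectral densities that decay at most polynomially, showed that it fails for the Squared Exponential (SE) kernel \citep{vbb}, and posed its characterization as an open problem. In the negative direction, \citet{yarotsky} considered $d=1$ and spectral densities that decay faster than exponentially. He proved that the queries converge to a point when the objective is the kernel itself and EI starts at its optimum. The convergence results of \citet{bull} and \citet{bect} do cover the SE kernel, but they concern the best observed value under a well-specified model and do not give density. To our knowledge, the question has remained open between polynomial and super-exponential decay, which includes the Rational Quadratic (RQ) kernel, and for the SE kernel in every dimension $d\ge2$.

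Take the SE kernel and the objective $f(x)=e^{-|x|^2/2}$ on $[-1,1]^d$, and start EI at the origin. For $d=1$, this is Yarotsky's example, and the queries collapse onto the origin. For $d=2$, we show that every disc receives a positive fraction of them. The explanation is a count. By the time the posterior standard deviation is below $e^{-t}$ everywhere, EI has spent only $\mathcal O(t)$ queries on refining the maximizer, whatever the dimension. Learning an analytic function to this accuracy takes roughly $t^d$ observations. The refining queries can therefore replace exploration when $d=1$, but not when $d\ge2$.

We turn this count into the following results, which Table~\ref{tab} summarizes.
\begin{enumerate}
\item \textbf{The NEB threshold.} A kernel with a regular isotropic spectrum has the NEB property if and only if a logarithmic integral of its spectral density converges (Proposition~\ref{prop:neb}).
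\item \textbf{The EI threshold in dimension one.} The queries are dense for every objective in the RKHS if and only if $k$ is not analytic (Corollary~\ref{cor:iff}). In particular, the NEB property is not necessary. When $k$ is analytic, density fails for \emph{every} nonconstant objective with an interior maximizer and every initial design (Theorem~\ref{thm:trap}).
\item \textbf{Coverage in higher dimensions.} If $d\ge2$ and the maxima of $f$ are isolated and of finite order, the queries are dense for every kernel in our class. For the SE and RQ kernels, every ball receives a positive fraction of them, so the cumulative regret is linear (Theorem~\ref{thm:dense}).
\item \textbf{Inconsistency in every dimension.} With the SE kernel, a hyperplane of maximizers can attract all the queries (Theorem~\ref{thm:ridge}). Hence, in every dimension, EI misses the maximum of some $C^\infty$ function.
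\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Behavior of EI according to the decay $S(\xi)\asymp e^{-2\omega(|\xi|)}$ of the spectral density, with $\mathcal I=\int_1^\infty\omega(r)r^{-2}dr$. The last two rows concern objectives in the RKHS whose maxima are of finite order, one of them being interior. Bold entries in these rows are new. The starred entry was known for one objective and one initial design.}
\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
& Flexible & Borderline & Analytic & Entire\\
\midrule
$\mathcal I$ & $<\infty$ & $\infty$ & $\infty$ & $\infty$\\
$\liminf\omega(r)/r$ & $0$ & $0$ & $>0$ & $\infty$\\
Example & Mat\'ern & $\omega(r)\sim r/\log r$ & RQ & SE\\
\midrule
NEB property & Yes & No & No & No\\
Dense queries, $d=1$ & Yes & \textbf{Yes} & \textbf{No} & \textbf{No}$^*$\\
Dense queries, $d\ge2$ & Yes & \textbf{Yes} & \textbf{Yes} & \textbf{Yes}\\
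\bottomrule
\end{tabular}
\end{table}

\section{Background and Standing Assumptions}

\subsection{Expected Improvement}

\paragraph{Surrogate Model.} The prior is $\mathcal{GP}(0,k)$, with $k(x,x')=\int_{\R^d}S(\xi)e^{i\xi\cdot(x-x')}d\xi$ for an even probability density $S$. Its RKHS $\Hk$ consists of the real functions $h(x)=\int\hat h(\xi)e^{i\xi\cdot x}d\xi$ with $\norm h^2=\int|\hat h|^2/S<\infty$. We write $k_x=k(\cdot,x)$. Given exact values of $f$ at $x_1,\dots,x_n$, the posterior mean $\mu_n$ is the orthogonal projection of $f\in\Hk$ on the span of $k_{x_1},\dots,k_{x_n}$. The posterior standard deviation $\sigma_n(x)$ is the distance from $k_x$ to this span. Hence
\begin{equation}\label{eq:sigma}
\sigma_n(x)=\sup\{|h(x)|:\norm h\le1,\ h(x_1)=\dots=h(x_n)=0\},\qquad |f-\mu_n|\le\norm f\,\sigma_n .
\end{equation}

\paragraph{Acquisition Function.} The initial design consists of $n_0\ge1$ distinct points of $\X$. For $n\ge n_0$, let $M_n=\max_{i\le n}f(x_i)$. The next query $x_{n+1}$ maximizes over $\X$
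\[
\EI_n(x)=\mathbb E\big[(\mu_n(x)+\sigma_n(x)Z-M_n)_+\big],\qquad Z\sim\mathcal N(0,1).
\]
Ties are broken by an arbitrary function of the data. All our results hold for every initial design and every such rule.

\paragraph{Asymptotic Behavior.} The gap of a point is $\Delta(x)=\max_\X f-f(x)$, and $\X^*$ is the set of maximizers. The simple regret is $r_n=\min_{i\le n}\Delta(x_i)$ and the cumulative regret is $R_n=\sum_{i\le n}\Delta(x_i)$. EI is \emph{consistent} on $f$ if $r_n\to0$. We say that $f$ has \emph{maxima of finite order} if $\X^*$ is finite and $\Delta(x)\ge c\dist(x,\X^*)^p$ on $\X$ for some $c>0$ and some integer $p\ge1$. For a real-analytic $f$, the inequality follows from the finiteness of $\X^*$, by \L ojasiewicz's inequality \citep[Theorem~6.4]{bm}.

\subsection{Standing Assumptions}

The next two assumptions are in force throughout. Assumption~\ref{ass:f} is the usual frequentist setting for EI \citep{vba,bull}. Assumption~\ref{ass:k} asks the spectrum to decay regularly but does not restrict its rate of decay. It holds for the Mat\'ern, RQ and SE kernels, with $\omega(r)$ of order $\log r$, $r$ and $r^2$ at infinity. Since $\X$ is an arbitrary box, one lengthscale per coordinate is also allowed, by rescaling.

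\begin{assumption}[Objective]\label{ass:f}
The domain $\X$ is a product of $d$ nondegenerate compact intervals, and $f\in\Hk$.
\end{assumption}

\begin{assumption}[Regular Spectrum]\label{ass:k}
There are constants $c,C>0$ and a continuous nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $u\mapsto\omega(e^u)$ convex, such that $S(\xi)\ge ce^{-2\omega(|\xi|)}$ for all $\xi$ and $S(\xi)\le Ce^{-2\omega(|\xi|)}$ for $|\xi|\ge1$.
\end{assumption}

\subsection{Spectral View of the No-Empty-Ball Property}

The kernel has the \emph{NEB property} if, for every sequence $(x_n)$ in $\X$ and every $y\in\X$, $\sigma_n(y)\to0$ implies that $y$ lies in the closure of the sequence. In words, the GP cannot be predicted exactly at a point from its values away from that point. As in the prediction theory of Szeg\H o, Kolmogorov and Krein, exact predictability is decided by a logarithmic integral.

\begin{definition}[Kernel classes]
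Let $\mathcal I=\int_1^\infty\omega(r)r^{-2}dr$. The kernel is \emph{flexible} if $\mathcal I<\infty$, \emph{analytic} if $\liminf_{r\to\infty}\omega(r)/r>0$, and \emph{borderline} otherwise. An analytic kernel is \emph{entire} if $\omega(r)/r\to\infty$.
\end{definition}

Since $\omega$ is monotone, $k$ is analytic in this sense exactly when $S$ has an exponential moment, that is, when $k$ is a real-analytic function.

\begin{proposition}\label{prop:neb}
The kernel has the NEB property if and only if $\mathcal I<\infty$.
\end{proposition}

Proposition~\ref{prop:neb} is proven in Appendix~\ref{app:spec}. It answers the question of \citet{vba} under Assumption~\ref{ass:k}, and it follows from two classical tools: the construction of \citet{ingham} and the Denjoy--Carleman theorem. The main difficulty lies in the kernels without the NEB property. For them, the uncertainty in an empty ball can vanish, and the behavior of EI depends on how fast it does.

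\section{Analytic Kernels Can Leave Empty Balls}

We start with dimension one, where analyticity makes empty balls the rule.

\begin{theorem}\label{thm:trap}
Let $d=1$, let $k$ be analytic, and let $f$ be nonconstant with a maximizer $x^*$ in the interior of $\X$. Then $x^*$ has a neighborhood in which the queries have no accumulation point other than $x^*$. In particular, they are not dense. If $k$ is entire, then also $\sup_nR_n<\infty$.
\end{theorem}

The proof, given in Appendix~\ref{app:trap}, has three steps. (i)~Each query near $x^*$ divides a bound on the posterior standard deviation around $x^*$ by $2$. (ii)~Each such query multiplies a bound on $\log(1/\max\EI_n)$ by $3$. (iii)~EI only queries a point whose gap is at most of order $r_n+\sigma_n\sqrt{\log(1/\max\EI_n)}$, and $\sqrt3<2$.

The same phenomenon occurs in higher dimensions when the maximizers form a hyperplane.

\begin{theorem}\label{thm:ridge}
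Let $d\ge2$ and $k(x,x')=e^{-|x-x'|^2/2}$. Choose the origin at $x_1$ and write $x=(u,y)\in\R\times\R^{d-1}$. For the objective $f(x)=-u^2e^{-|x|^2/2}\in\Hk$, the queries $x_n=(u_n,y_n)$ satisfy $u_n\to0$.
\end{theorem}

Theorem~\ref{thm:ridge} is proven in Appendix~\ref{app:ridge}. The queries form layers at rapidly decreasing distances from the hyperplane, and each layer reveals one more normal derivative of the GP. These derivatives reduce the uncertainty elsewhere so quickly that exploring is never worthwhile.

\begin{corollary}\label{cor:incons}
Let $k$ be analytic and $d=1$, or let $k$ be the SE kernel and $d\ge1$. For every initial design, EI is inconsistent on some $C^\infty$ function.
\end{corollary}

Indeed, take $f=k_y$ with $y$ interior in Theorem~\ref{thm:trap}, or the objective of Theorem~\ref{thm:ridge}. Some ball is never queried, and adding a tall smooth bump inside it changes no observation. The resulting function lies outside $\Hk$.

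\paragraph{Relation to the Existing Counterexample.} Comparing EI near and far from the optimum through the product $\prod_i|x-x_i|$ is the idea of \citet{yarotsky}. In his example, the posterior mean is exact after one query and the variance decays faster than exponentially. Theorem~\ref{thm:trap} needs neither fact, because it counts the queries near $x^*$ separately from the others. As we show next, its condition on the kernel is optimal.

\section{Empty Balls Are Otherwise Too Informative to Ignore}

\begin{theorem}\label{thm:dense}
The queries of EI are dense in $\X$ in each of the following cases:
\begin{enumerate}
\item $d=1$ and $k$ is not analytic;
\item $d\ge2$ and $f$ has maxima of finite order.
\end{enumerate}
In case (ii), if $k$ is an SE or an RQ kernel, then $\liminf_n\frac1n\#\{i\le n:x_i\in U\}>0$ for every open ball $U\subset\X$.
\end{theorem}

Theorem~\ref{thm:dense} is proven in Appendix~\ref{app:dense}. We stop EI when $\max\sigma_n$ falls below $\eps=e^{-t}$, and we measure its design by the information gain at a fictitious noise level $\eps$. (i)~Apart from $\mathcal O(t)$ refining queries and a few intermediate ones, each query has a nearly maximal variance on a logarithmic scale. (ii)~Consequently, observing the whole domain at noise level $\eps$ would add only $\mathcal O(t^2+t^{d+3/4})$ nats to the information already collected. (iii)~An empty ball holds at least of order $(t/\log t)^{d+1}$ uncollected nats, and much more than $t^2$ when $k$ is not analytic. Steps (ii) and (iii) contradict each other unless $d=1$ and $k$ is analytic.

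Combining Theorems~\ref{thm:trap} and~\ref{thm:dense} gives two dichotomies.

\begin{corollary}\label{cor:iff}
Let $d=1$. The queries of EI are dense for every $f\in\Hk$ if and only if $k$ is not analytic.
\end{corollary}

\begin{corollary}\label{cor:regret}
Let $k$ be an SE kernel and let $f\in\Hk$ have finitely many maximizers, one of them interior. Then $R_n\in\mathcal O(1)$ if $d=1$, and $R_n\in\Theta(n)$ if $d\ge2$.
\end{corollary}

\paragraph{Relation to Greedy Designs.} Step (ii) compares a determinant with the product of the largest residuals. This device is classical for Leja points and weak greedy algorithms \citep{devore}, and \citet{santin} applied such results to maximum-variance designs. We combine it with the chain rule for the information gain \citep{gpucb}. The new ingredients are step (i), which shows that EI is almost such a design, and step (iii), which detects an empty ball without any eigenvalue asymptotics.

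\paragraph{On Exact Arithmetic.} Our results concern EI with fixed hyperparameters, exact observations and exact maximization. The relevant values of $\EI_n$ can be doubly exponentially small in $t$. An implementation that adds a nugget to the kernel matrix is a different algorithm and may behave differently.

\section{Conclusion}

This paper determines, for kernels with a regular isotropic spectrum, when the queries of EI fill the domain, for all objectives in dimension one and for maxima of finite order in higher dimensions. The logarithmic integral decides whether the GP can be extrapolated into an empty ball. Whether EI actually leaves such a ball depends on a different comparison, between the queries it spends near its maximizers and the number needed to learn the GP. This makes analyticity the threshold in dimension one and leaves no threshold in higher dimensions.

Several questions remain. For $d\ge2$ and infinitely many maximizers, we treated flexible kernels and gave a counterexample for the SE kernel. Is analyticity again the threshold there? Do the same dichotomies hold almost surely for sample paths of the prior? Finally, in the setting of Corollary~\ref{cor:regret} with $d\ge2$, does the empirical distribution of the queries converge to a limit that does not depend on $f$?

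\begin{thebibliography}{99}\small
\bibitem[Bect et al.(2019)]{bect} J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 2019.
\bibitem[Bierstone and Milman(1988)]{bm} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 1988.
\bibitem[Bombieri and Gubler(2006)]{bg} E. Bombieri and W. Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.
\bibitem[Bull(2011)]{bull} A. Bull. Convergence rates of efficient global optimization algorithms. \emph{JMLR}, 2011.
\bibitem[DeVore et al.(2013)]{devore} R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 2013.
\bibitem[Ingham(1934)]{ingham} A. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.}, 1934.
\bibitem[Jones et al.(1998)]{jones} D. Jones, M. Schonlau and W. Welch. Efficient global optimization of expensive black-box functions. \emph{J. Global Optim.}, 1998.
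\bibitem[Mockus et al.(1978)]{mockus} J. Mockus, V. Tiesis and A. \v Zilinskas. The application of Bayesian methods for seeking the extremum. In \emph{Towards Global Optimisation 2}, 1978.
\bibitem[Rudin(1987)]{rudin} W. Rudin. \emph{Real and Complex Analysis}, third edition. McGraw-Hill, 1987.
\bibitem[Santin and Haasdonk(2017)]{santin} G. Santin and B. Haasdonk. Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. \emph{Dolomites Res. Notes Approx.}, 2017.
\bibitem[Srinivas et al.(2010)]{gpucb} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem[T\"orn and \v Zilinskas(1989)]{torn} A. T\"orn and A. \v Zilinskas. \emph{Global Optimization}. Springer, 1989.
\bibitem[Vazquez and Bect(2010a)]{vba} E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. \emph{J. Statist. Plann. Inference}, 2010. arXiv:0712.3744.
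\bibitem[Vazquez and Bect(2010b)]{vbb} E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. \emph{mODa 9}, 2010. arXiv:0912.1479.
\bibitem[Yarotsky(2013)]{yarotsky} D. Yarotsky. Examples of inconsistency in optimization by expected improvement. \emph{J. Global Optim.}, 2013. arXiv:1109.1320.
\end{thebibliography}

\appendix

\section{Spectral Background}\label{app:spec}

\paragraph{Conventions.} The positive constants $c$ and $C$ may change from line to line. They may depend on $k$, $\X$, $f$, the initial design and a fixed ball, but never on $n$, $t$ or $\lambda$. Dilations preserve our assumptions and kernel classes, so we assume that $\X$ has diameter at most $1$ in Appendices~\ref{app:trap} and~\ref{app:dense}. We write $\sinc z=\sin(z)/z$. By Assumption~\ref{ass:k} and Plancherel's theorem,
\begin{equation}\label{eq:band}
\norm h\le Ce^{\omega(L)}\norm h_{L^2(\R^d)}\qquad\text{if $\hat h$ is supported in }\{|\xi|\le L\}.
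\end{equation}

\begin{lemma}\label{lem:qa}
Let $\mathcal I=\infty$. Then:
\begin{enumerate}
\item $\int_{|\xi|>L}S\le e^{-\omega(L)}$ for all large $L$;
\item for each $j$, the derivatives of order $j$ of the functions in the unit ball of $\Hk$ are uniformly bounded;
\item if all derivatives of positive order of $h\in\Hk$ vanish at some point, then $h=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The slope of the convex function $u\mapsto\omega(e^u)$ tends to infinity, since otherwise $\omega(r)=\mathcal O(\log r)$ and $\mathcal I<\infty$. Hence $\omega(r)\ge\omega(L)+d\log(r/L)$ for $r\ge L$ and $L$ large. This gives $\int_{|\xi|>L}S\le CL^de^{-2\omega(L)}\le e^{-\omega(L)}$, which is (i).

The numbers $A_j=\sup_{r\ge1}r^{j+d}e^{-\omega(r)}$ are finite and form a log-convex sequence. By the Cauchy--Schwarz inequality, the $j$th derivative of $h$ in any unit direction is at most $\norm h(\int|\xi|^{2j}S)^{1/2}\le CA_j\norm h$. This gives (ii).

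For large $r$, let $\beta\ge d$ be a slope of $u\mapsto\omega(e^u)$ at $\log r$. Then $r$ maximizes $z\mapsto z^\beta e^{-\omega(z)}$. With $j=\lfloor\beta\rfloor-d$, we get $A_j\le r^\beta e^{-\omega(r)}$, so $r^j/A_j\ge e^{\omega(r)}r^{-d-1}$. Therefore $\int_1^\infty\log(\sup_jr^j/A_j)\,r^{-2}dr=\infty$. Under this condition, the Denjoy--Carleman theorem \citep[Theorem~19.11]{rudin} states that a function $g$ on $\R$ with $|g^{(j)}|\le CA_j$ for all $j$ is zero if it vanishes to infinite order at a point. Applying it on every line through the point in (iii) shows that $h$ is constant. Since $\hat h$ is integrable, $h$ vanishes at infinity, so $h=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neb}]
Let $\mathcal I=\infty$, and let $(x_n)$ be dense in a small ball. By Lemma~\ref{lem:qa}(iii), only $h=0$ is orthogonal to all the $k_{x_n}$. Hence $\sigma_n(y)\to0$ for every $y$, and the NEB property fails.

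Let $\mathcal I<\infty$, and set $m_j=\lceil\omega(2^{j+1})+(j+1)d\rceil$, so that $\sum_jm_j2^{-j}<\infty$. Consider
\[
\hat h(\xi)=\prod_{j\ge j_0}\prod_{l=1}^d\sinc\big(e\sqrt d\,2^{-j}\xi_l\big)^{m_j}.
\]
This is the characteristic function of a sum of independent uniform vectors, whose support shrinks to $\{0\}$ as $j_0\to\infty$. If $2^j\le|\xi|<2^{j+1}$ with $j\ge j_0$, then $|\xi_l|\ge2^j/\sqrt d$ for some $l$. Hence $|\hat h(\xi)|\le e^{-m_j}\le e^{-\omega(|\xi|)}|\xi|^{-d}$, and $h\in\Hk$. So $\Hk$ contains nonzero functions with arbitrarily small support. If $y$ is not in the closure of $(x_n)$, a translate of one of them is nonzero at $y$ and vanishes at every $x_n$. By~\eqref{eq:sigma}, $\inf_n\sigma_n(y)>0$.
\end{proof}

\section{Two Tools for the Analysis of EI}

Since $S>0$, the kernel is strictly positive definite. Thus $\EI_n$ vanishes on the design and is positive elsewhere, and the queries are distinct. We set $\sigma_0=1$ and
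\[
s_n=\max_\X\sigma_n,\qquad p_{n+1}=\sigma_n(x_{n+1}),\qquad \eta_n=\max_\X\EI_n,\qquad \lambda_n=\max\{1,\log(1/\eta_n)\}.
\]
We call $p_j$ the \emph{pivot} of the $j$th query. The Gram matrix $K_n$ of the first $n$ queries satisfies $\det K_n=\prod_{j\le n}p_j^2$. Parts (i) and (ii) of the next lemma are essentially Lemma~8 of \citet{bull}.

\begin{lemma}\label{lem:ei}
For all $n\ge n_0$ and $x\in\X$:
\begin{enumerate}
\item $|\EI_n(x)-(f(x)-M_n)_+|\le C\sigma_n(x)$. In particular, $\eta_n\le r_n-r_{n+1}+Cp_{n+1}$ and $r_{n+1}\le Cs_n$;
\item $r_n\le C\eta_n$ and $\sigma_n(x)\le C\eta_n+\Delta(x)$. Moreover, $\eta_n\ge c\sigma_n(x)$ if $\sigma_n(x)\ge\Delta(x)$;
\item $\lambda_n\le C/s_n^2$;
\item $\Delta(x_{n+1})\le r_n+Cp_{n+1}\sqrt{\lambda_n}$;
\item $\eta_n$, $r_n$ and $s_n$ tend to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Psi(z)=\mathbb E(z+Z)_+$ is positive and increasing, with $z_+\le\Psi(z)\le z_++1$. For $z\ge0$, it satisfies $e^{-C(1+z^2)}\le\Psi(-z)\le e^{-z^2/2}$. Let $B=\norm f$, $\sigma=\sigma_n(x)>0$ and $z=(f(x)-M_n)/\sigma=(r_n-\Delta(x))/\sigma$. By~\eqref{eq:sigma},
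\[
\sigma\Psi(z-B)\le\EI_n(x)\le\sigma\Psi(z+B).
\]
This gives the first bound in (i), which is trivial if $\sigma=0$. The other two follow by applying it at $x_{n+1}$ and at a maximizer of $f$.

For (ii), $\inf_{z>0}\Psi(z-B)/z>0$ gives $\EI_n\ge cr_n$ on $\X^*$. If $\sigma\ge\Delta(x)$, then $\EI_n(x)\ge\sigma\Psi(-1-B)$, which gives the other claims.

For (iii), use a maximizer of $\sigma_n$ and $\Delta\le2B$ to get $\eta_n\ge s_n\Psi(-B-2B/s_n)\ge e^{-C/s_n^2}$.

For (iv), take $x=x_{n+1}$. Either $-z\le B$, or $\eta_n\le e^{-(z+B)^2/2}$. In both cases, $-z\le B+\sqrt{2\lambda_n}$.

For (v), compactness gives $\dist(x_{n+1},\{x_1,\dots,x_n\})\to0$, so $p_{n+1}\to0$. Since $r_n-r_{n+1}\to0$, (i) gives $\eta_n\to0$. We conclude with (ii) and (iii).
\end{proof}

We call $z_1,\dots,z_m$ a \emph{$\theta$-chain} if each $k_{z_j}$ is at distance at least $\theta$ from the span of the previous ones. Any subsequence of queries with pivots at least $\theta$ is a $\theta$-chain.

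\begin{lemma}\label{lem:chain}
Let $\theta<1/2$ and $A\subset\X$. Suppose that there are $D\ge1$ bounded linear functionals on $\Hk$ such that $\sup_A|h|\le\theta^3\norm h$ whenever they all vanish at $h$. Then every $\theta$-chain in $A$ has fewer than $2D$ points.
\end{lemma}

\begin{proof}
Each $k_z$, $z\in A$, is within $\theta^3$ of the span of the representers of the functionals. The Gram matrix of a chain of $2D$ points is therefore the sum of a matrix of rank at most $D$ and of a positive semidefinite matrix of trace at most $2D\theta^6$. Its $D$ largest eigenvalues have sum at most $2D$, and its $D$ smallest have sum at most $2D\theta^6$. By the arithmetic-geometric mean inequality, its determinant is at most $(4\theta^6)^D$. It is also at least $\theta^{4D}$, which contradicts $\theta<1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}

\paragraph{Step 1 (Upper bound on the variance).} Fix $0<a<\liminf\omega(r)/r$. Then $\int e^{2a|\xi|}S<\infty$, so each $h\in\Hk$ extends holomorphically to the strip $|\mathrm{Im}\,z|<a$, with $|h|\le C\norm h$. The map $z\mapsto\tanh(\pi(z-x_i)/(4a))$ sends this strip conformally onto the unit disc, and $x_i$ to $0$. Applying Schwarz's lemma once for each zero in~\eqref{eq:sigma} gives
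\[
\sigma_n(x)\le C\prod_{i\le n}\tanh\frac{\pi|x-x_i|}{4a}.
\]
Let $q=\tanh(\pi/(4a))<1$. Choose $J=[x^*-\rho,x^*+\rho]\subset\X$ so small that $\tanh(\pi\rho/(2a))\le q/2$ and that $x^*$ is the only maximizer in $J$. This is possible because $f$ is analytic and nonconstant. If $\nu_n$ is the number of the first $n$ queries that lie in $J$, then
\begin{equation}\label{eq:up}
s_n\le Cq^n,\qquad \max_J\sigma_n\le Cq^n2^{-\nu_n}.
\end{equation}

\paragraph{Step 2 (Lower bound on the largest EI).} The function $\sinc(x-x^*)\prod_{i\le n}\sin((x-x_i)/n)$ has its spectrum in $[-2,2]$, so its norm is bounded by~\eqref{eq:band}. Hence
\begin{equation}\label{eq:low}
\sigma_n(x)\ge c(2n)^{-n}\prod_{i\le n}|x-x_i|,\qquad x\in\X.
\end{equation}
Set $\lambda_i=1$ for $i<n_0$. Both $f$ and $x\mapsto k_x$ are Lipschitz. By Lemma~\ref{lem:ei}(i), $x_{i+1}$ is therefore at distance at least $ce^{-\lambda_i}$ from all earlier queries.

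Let $z$ be a point of $\{x_1,\dots,x_n\}$ closest to $x^*$, and let
\[
\Pi_n=\prod_{i\le n,\ x_i\ne z}|x^*-x_i|,\qquad \Sigma_n=\sum_{i<n,\ x_{i+1}\in J}\lambda_i .
\]
Go through the queries in $J$ in order, keeping the one closest to $x^*$. When $x_{i+1}$ arrives, compare it with the kept point and discard the farther of the two. The discarded point is at distance at least $ce^{-\lambda_i}/2$ from $x^*$. All queries in $J$ but a closest one are discarded exactly once, and queries outside $J$ are at distance at least $\rho$. Thus $\Pi_n\ge c^ne^{-\Sigma_n}$.

Let $\delta=c_0(4n)^{-n}\Pi_n$ for a small constant $c_0\le\rho$, and let $x=x^*\pm\delta$ lie on the side opposite to $z$. Then $|x-z|\ge\delta$. Each factor of $\Pi_n$ is at most $1$, hence at least $\Pi_n\ge2\delta$, so $|x-x_i|\ge|x^*-x_i|/2$ for the other queries. By~\eqref{eq:low}, $\sigma_n(x)\ge(c/c_0)\delta^2$. Since $f'(x^*)=0$, we also have $\Delta(x)\le C\delta^2$. For $c_0$ small enough, $\sigma_n(x)\ge\Delta(x)$, and Lemma~\ref{lem:ei}(ii) gives $\eta_n\ge c\delta^2$. Consequently,
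\[
\lambda_n\le2\Sigma_n+b_n,\qquad b_n=Cn\log(2n).
\]
The sum $\Sigma_n$ changes only when $x_{n+1}\in J$, and then $\Sigma_{n+1}\le3\Sigma_n+b_n$. By induction, $\Sigma_n\le(3^{\nu_n}-1)b_n/2$, so that $\lambda_n\le3^{\nu_n}b_n$.

\paragraph{Step 3 (Conclusion).} By~\eqref{eq:up} and Lemma~\ref{lem:ei}(i), $r_n\le Cq^n$. If $x_{n+1}\in J$, Lemma~\ref{lem:ei}(iv) gives
\[
\Delta(x_{n+1})\le Cq^n+Cq^n(\sqrt3/2)^{\nu_n}\sqrt{b_n}\longrightarrow0.
\]
Hence $x^*$ is the only possible accumulation point in the interior of $J$. If $k$ is entire, we can choose $a$ so large that $q\le1/2$. Then $s_n\le C2^{-n}$ and $\lambda_n\le3^nb_n$, so every query satisfies $\Delta(x_{n+1})\le C(\sqrt3/2)^n\sqrt{b_n}$. This bound is summable. \qed

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

\paragraph{Preliminaries.} Write $\X=I\times Y$, with $0\in I\subset\R$. Expanding $e^{x\cdot x'}$ shows that $\Hk$ consists of the functions $h=e^{-|x|^2/2}F$, where $F=\sum_\beta F_\beta x^\beta$ and
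\[
\norm h^2=\norm F_*^2:=\sum_\beta\beta!\,F_\beta^2<\infty .
\]
We use the same norm for functions of $y$ alone. If $\norm F_*\le1$, the Cauchy--Schwarz inequality gives $|F|\le C$ on $\X$, and the terms of degree at least $m\ge1$ contribute at most $C^m/\sqrt{m!}$.

Here $M_n=r_n=0$ and $cu^2\le\Delta(x)\le u^2$ on $\X$. For large $\lambda$, let $n=n[\lambda]$ be the first index $n\ge n_0$ with $\eta_n\le e^{-\lambda}$, and let $N=\lambda/\log\lambda$. Set $\pi_j=1$ for $j\le n_0$ and $\pi_j=\eta_{j-1}+u_j^2$ for $n_0<j\le n$. By Lemma~\ref{lem:ei}(i), (iv) and (ii),
\begin{equation}\label{eq:ridge}
\pi_j>e^{-\lambda}\ \text{ and }\ p_j\ge c\pi_j/\sqrt\lambda\quad(j\le n),\qquad\sigma_i(x)\le C(\eta_i+u^2)\quad(i\ge n_0).
\end{equation}

\paragraph{Step 1 (Counting the queries).} We claim that there is a constant $C_1$ such that, for each fixed $b\in(0,1]$ and all large $\lambda$,
\begin{equation}\label{eq:count}
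\#\{j\le n:\pi_j>e^{-b\lambda}\}\le C_1(bN)^{d-1}.
\end{equation}
The queries with $\pi_j>\lambda^{-2}$ form a $\lambda^{-3}$-chain. By Lemma~\ref{lem:chain}, applied with the coefficients $F_\beta$, $|\beta|\le\log\lambda$, there are at most $C(\log\lambda)^d$ of them.

Now let $v=2^l\log\lambda$ with $l\ge0$. The queries with $e^{-4v}<\pi_j\le e^{-2v}$ form an $e^{-5v}$-chain in the slab $|u|\le e^{-v}$. Suppose that $\norm F_*\le1$ and that the coefficients of $u^iy^\beta$ vanish for $i<16$ and $|\beta|\le Cv/\log v$, with $C$ large. Then $|F|\le e^{-15v}$ on this slab. By Lemma~\ref{lem:chain}, there are at most $C(v/\log v)^{d-1}$ such queries. These bounds grow geometrically in $l$, and summing them over $v\le b\lambda$ proves~\eqref{eq:count}. Taking $b=1$ gives $n\le C_1N^{d-1}$.

\paragraph{Step 2 (The Gram matrix has few small eigenvalues).} Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $K_n$, and let $\pi_{(1)}\ge\dots\ge\pi_{(n)}$ be the sorted $\pi_j$. We claim that $\kappa_l\le Cn\pi_{(l)}^2$.

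Put $\theta=\pi_{(l)}$. The claim is clear if $\theta\ge1$. Otherwise, let $i<n$ be the first index $i\ge n_0$ with $\eta_i\le\theta$. The set $E=\{j:\pi_j>\theta\}$ has fewer than $l$ elements and contains $1,\dots,i$. For $j\notin E$, we have $u_j^2\le\theta$. By~\eqref{eq:ridge}, $k_{x_j}$ is then within $\sigma_i(x_j)\le C\theta$ of the span of $(k_{x_{j'}})_{j'\in E}$. So $K_n$ is a matrix of rank less than $l$ plus a positive semidefinite matrix of trace at most $Cn\theta^2$, which proves the claim.

Let $D_0$ be the number of eigenvalues below $e^{-4\lambda}$. Each of them satisfies $\kappa_l\le e^{-2\lambda}\pi_{(l)}^2$. Since $\prod_l\kappa_l=\prod_jp_j^2$, \eqref{eq:ridge} gives $(c/\lambda)^n\le(Cn)^ne^{-2\lambda D_0}$. Hence
\begin{equation}\label{eq:D0}
D_0\le Cn\log\lambda/\lambda\le CN^{d-2}.
\end{equation}

\paragraph{Step 3 (One layer determines one function of $y$).} We show that there are $b,b'\in(0,1/2)$ with the following property for all large $\lambda$. Define the \emph{layer} of $\lambda$ as the set of $j\le n[\lambda]$ with $e^{-4\lambda}\le|u_j|\le e^{-b\lambda}$. Then, for every function $G$ of $y$,
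\begin{equation}\label{eq:layer}
\norm G_*\le1\ \text{ and }\ |G(y_j)|\le e^{-b\lambda/2}\text{ on the layer}\quad\Longrightarrow\quad\sup_Y|G|\le e^{-b'\lambda}.
\end{equation}

We use three facts about a bounded number of polynomials $F_i$ of degree $\mathcal O(N)$, the last two for polynomials in $y$:
\begin{equation}\label{eq:poly}
\Big\|\prod_iF_i\Big\|_*\le e^{o(\lambda)}\prod_i\norm{F_i}_*,\qquad
\sup_Y\Big|\prod_iF_i\Big|\ge e^{-o(\lambda)}\prod_i\sup_Y|F_i|,\qquad
\sup_Y|F_i|\ge\lambda^{-\deg F_i}\norm{F_i}_* .
\end{equation}
The first follows from $(\beta+\beta')!\le2^{|\beta|+|\beta'|}\beta!\,\beta'!$. For the others, recall that the supremum on $Y$ of a polynomial of degree $m$ and its largest coefficient agree within a factor $C^m$. The second fact then follows from Gelfond's inequality, by which the largest coefficient is multiplicative within such a factor \citep[Lemma~1.6.11]{bg}. The third follows from $\beta!\le|\beta|^{|\beta|}$.

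Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $N/16$, so that $\dim\mathcal P\ge cN^{d-1}$. Queries with $|u_j|>e^{-b\lambda}$ have $\pi_j>e^{-2b\lambda}$. By~\eqref{eq:count}, we can fix $b$ so small that there are fewer than $\dim\mathcal P$ of them. Choose $P\in\mathcal P$ with $\norm P_*=1$ that vanishes at all the corresponding $y_j$.

Let $G$ be as in~\eqref{eq:layer}. Let $\tilde G$ be a Taylor truncation of $G$ of degree $\mathcal O(N)$ with $|G-\tilde G|\le e^{-\lambda}$ on $Y$, and let $m=\lceil8/b\rceil$. For $Q\in\mathcal P$, consider
\[
w(x)=u\,\tilde G(y)^mP(y)Q(y)\,e^{-|x|^2/2},\qquad \mathbf w=(w(x_j))_{j\le n}.
\]
By~\eqref{eq:D0}, $\dim\mathcal P>D_0$. We can therefore choose $Q$ with $\norm Q_*=1$ such that $\mathbf w$ is orthogonal to the eigenvectors of $K_n$ with eigenvalue below $e^{-4\lambda}$.

Every entry of $\mathbf w$ is at most $Ce^{-4\lambda}$ in absolute value. Indeed, $P$ vanishes if $|u_j|>e^{-b\lambda}$, $\tilde G^m$ is small on the layer, and $|u_j|<e^{-4\lambda}$ otherwise. The projection of $w$ on the span of the $k_{x_j}$ thus has squared norm $\mathbf w^\top K_n^{-1}\mathbf w\le Cne^{-4\lambda}\le e^{-2\lambda}$. Also, $\norm w\le e^{o(\lambda)}$ by~\eqref{eq:poly}. By~\eqref{eq:sigma} and~\eqref{eq:ridge},
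\[
|w(x)|\le e^{-\lambda}+\norm w\sigma_n(x)\le e^{o(\lambda)}(e^{-\lambda}+u^2).
\]
Taking $u\in I$ with $|u|=e^{-\lambda/2}$ gives $\sup_Y|\tilde G^mPQ|\le e^{-\lambda/2+o(\lambda)}$. By~\eqref{eq:poly}, the suprema of $|P|$ and $|Q|$ are at least $e^{-\lambda/16}$, and hence $\sup_Y|\tilde G|^m\le e^{-\lambda/4}$. This proves~\eqref{eq:layer} with $b'=1/(5m)$.

\paragraph{Step 4 (Successive layers determine successive derivatives).} Let $A=5/b'$, so that $b'A^l\ge5l$ for all $l\ge1$. Now let $n$ be any large index, and define the integer $J$ by $A^J\le\lambda_n<A^{J+1}$. By Lemma~\ref{lem:ei}(v), $J\to\infty$ as $n\to\infty$. For $j\le J$, we have $n[A^j]\le n$.

Let $h=e^{-|x|^2/2}\sum_iu^iG_i(y)$ have norm at most $1$ and vanish at $x_1,\dots,x_n$. Then $\norm{G_i}_*\le1/\sqrt{i!}$. We prove by induction that
\[
\sup_Y|G_i|\le\exp(-b'A^{J-i}),\qquad0\le i\le J/2.
\]
Put $\lambda=A^{J-i}$ and take $j$ in its layer. Dividing the identity $h(x_j)=0$ by $u_j^i$ and using the induction hypothesis gives
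\[
|G_i(y_j)|\le\sum_{l=1}^i|G_{i-l}(y_j)|\,|u_j|^{-l}+C|u_j|\le\sum_{l\ge1}e^{-b'A^l\lambda+4l\lambda}+Ce^{-b\lambda}\le e^{-b\lambda/2},
\]
where the first sum is empty if $i=0$. Then~\eqref{eq:layer} completes the induction.

\paragraph{Conclusion.} By~\eqref{eq:sigma} and Step~4,
\[
s_n\le C^J\exp(-b'A^{J/2})+\sum_{i>J/2}C^i/\sqrt{i!},
\]
which decays faster than any exponential in $J$. By Lemma~\ref{lem:ei}(iv), $cu_{n+1}^2\le\Delta(x_{n+1})\le Cs_nA^{(J+1)/2}\to0$. \qed

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}

\paragraph{Preliminaries.} If $\mathcal I<\infty$, density follows for every $f\in\Hk$ from Proposition~\ref{prop:neb} and $s_n\to0$, as in \citet{vba}. We therefore assume $\mathcal I=\infty$. If $d=1$ and $f\ne0$, Lemma~\ref{lem:qa}(iii) shows that some derivative of $f$ is nonzero at each maximizer, so the maxima are of finite order. Thus, in both cases of the theorem, either $f$ has maxima of finite order or $f=0$.

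Let $\Omega(t)=\max\{r:\omega(r)\le t\}$ and $a=1/(2d+2)$. We call $t$ \emph{tame} if $\Omega(20t)\le t^{1+a}$. For large $t$, let $\eps=e^{-t}$ and let $n=n(t)$ be the first index with $s_n\le\eps$. The \emph{deficit}
\[
\mathcal D(t)=\sum_{j\le n}\log\frac{s_{j-1}}{\max(p_j,\eps)}
\]
measures how far EI is from always querying a point of maximal variance. Each of its terms lies in $[0,t]$.

\subsection{EI Is Almost a Maximum-Variance Design}

\begin{lemma}\label{lem:deficit}
For large $t$, let $L=\Omega(20t)$ and let $m(t)$ be the least integer $m$ with $L^m/m!\le\eps^{10}$. For all large tame $t$,
\[
n\le2m(t)^d+Ct\le Ct^{d(1+a)}\qquad\text{and}\qquad\mathcal D(t)+n\log(n+2)\le C(t^2+t^{d+3/4}).
\]
\end{lemma}

\begin{proof}
Assume first that $f$ has maxima of finite order, with exponent $p$. Let $\gamma=\exp(-t^a)$.

\emph{Step 1: Lengths of chains.} We establish three bounds:
\begin{enumerate}[label=(\alph*)]
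\item for $\theta$ at most a constant $\theta_0<1/2$, a $\theta^4$-chain in $\{\Delta\le\theta\}$ has at most $C$ points;
\item an $\eps^3$-chain in $\X$ has at most $2m(t)^d$ points;
\item an $\eps^3$-chain in $\{\Delta\le\gamma\}$ has at most $Ct^{d(1-a)}$ points.
\end{enumerate}
The set $\{\Delta\le\theta\}$ lies within $C\theta^{1/p}$ of $\X^*$. If $\norm h\le1$ and the derivatives of $h$ of order less than $13p$ vanish on $\X^*$, then $|h|\le C\theta^{13}\le\theta^{12}$ on this set, by Lemma~\ref{lem:qa}(ii). Lemma~\ref{lem:chain} gives (a).

For $\norm h\le1$, let $h_L$ be the part of $h$ with frequencies $|\xi|\le L$. By Lemma~\ref{lem:qa}(i), $|h-h_L|\le\eps^{10}$. If the derivatives of $h_L$ of order less than $m$ vanish at $z$, then $|h_L(x)|\le(L|x-z|)^m/m!$. For (b), impose this at one point of $\X$ with $m=m(t)$. For (c), impose it at each point of $\X^*$ with $m=\lceil20p\,t^{1-a}\rceil$, and note that $CL\gamma^{1/p}\le\exp(-t^a/(2p))$ because $t$ is tame. In both cases $|h|\le2\eps^{10}\le\eps^9$ on the set considered, and Lemma~\ref{lem:chain} applies.

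\emph{Step 2: Progress steps.} For $n_0\le i<n$, we have $s_i>\eps$. By Lemma~\ref{lem:ei}(iii),
\begin{equation}\label{eq:floor}
\eta_i\ge\exp(-Ce^{2t}).
\end{equation}
Call such an $i$ a \emph{progress step} if $r_i-r_{i+1}\ge\eta_i/2$. In that case, $f(x_{i+1})=M_{i+1}$ and $r_i-r_{i+1}\ge cr_i$, by Lemma~\ref{lem:ei}(ii). We show that there are $\mathcal O(t)$ progress steps.

Since $r_i\to0$, boundedly many have $r_i>\theta_0$. Group the others according to $\theta^2<r_i\le\theta$, where $\theta=\theta_0^{2^l}$ and $l\ge0$. By~\eqref{eq:floor}, $\mathcal O(t)$ groups are nonempty. Let $i<i'$ be in the same group. Lemma~\ref{lem:ei}(i) gives
\[
M_{i'+1}-M_i-C\sigma_i(x_{i'+1})\le\EI_i(x_{i'+1})\le\EI_i(x_{i+1})\le M_{i+1}-M_i+C\sigma_i(x_{i+1}).
\]
Since $M_{i'+1}-M_{i+1}\ge r_{i'}-r_{i'+1}\ge c\theta^2$, one of the points $x_{i+1}$ and $x_{i'+1}$ has $\sigma_i\ge c\theta^2\ge\theta^4$, provided $\theta_0$ is small. Split the group into consecutive pairs and select such a point from each pair. The points selected from earlier pairs are among $x_1,\dots,x_i$, so the selected points form a $\theta^4$-chain in $\{\Delta\le\theta\}$. By (a), each group has bounded size.

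\emph{Step 3: Other steps.} If $n_0\le i<n$ is not a progress step, Lemma~\ref{lem:ei}(i) and (ii) give $\eta_i+r_i\le Cp_{i+1}$. Together with Lemma~\ref{lem:ei}(iii) and (iv), this yields
\[
p_{i+1}\ge c\,s_i\delta_i,\qquad\text{where }\delta_i=\Delta(x_{i+1})+\eta_i.
\]
Group the steps with $\delta_i\le\eps$ according to $\theta^2<\delta_i\le\theta$, where $\theta=\eps^{2^l}$. By~\eqref{eq:floor}, $\mathcal O(t)$ groups are nonempty. The queries of a group lie in $\{\Delta\le\theta\}$ and have pivots at least $c\eps\theta^2\ge\theta^4$. By (a), there are $\mathcal O(t)$ such steps in total.

The steps with $\delta_i>\eps$ have pivots at least $c\eps^2\ge\eps^3$. By (b), $n\le2m(t)^d+Ct$. Moreover, $m(t)\le C(L+t)\le Ct^{1+a}$. By (c), at most $Ct^{d(1-a)}$ of these steps have $\delta_i\le\gamma$. The remaining ones have $p_{i+1}\ge c\gamma s_i$, so each contributes at most $2t^a$ to the deficit. Altogether,
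\[
\mathcal D(t)+n\log(n+2)\le Ct\big(t+t^{d(1-a)}\big)+Cnt^a .
\]
We conclude using $ad\ge1/4$ and $d(1+a)+a=d+1/2$.

Finally, if $f=0$, then $\EI_i$ is proportional to $\sigma_i$, so $p_{i+1}=s_i$ for $i\ge n_0$. Then $\mathcal D(t)\le n_0t$, and (b), which does not involve $f$, bounds $n$.
\end{proof}

\subsection{A Small Deficit Leaves Little Information}

\begin{lemma}\label{lem:det}
Let $g>0$ and let $W\subset\Hk$ be a finite-dimensional subspace such that
\[
\norm w_{L^2(\X)}^2\ge e^{2g}\Big(\eps^2\norm w^2+\sum_{i\le n}w(x_i)^2\Big)\qquad\text{for all }w\in W.
\]
Then $g\dim W\le\mathcal D(t)+n\log(n+2)$.
\end{lemma}

\begin{proof}
Let $V$ be spanned by $W$ and $k_{x_1},\dots,k_{x_n}$. Orthonormalize the $k_{x_j}$ in order into $v_1,\dots,v_n$, and complete them into an orthonormal basis $(v_j)$ of $V$. Let $A$ and $A'$ be the matrices, in this basis, of the quadratic forms
\[
A(h)=\norm h^2+\eps^{-2}\sum_{i\le n}h(x_i)^2,\qquad A'(h)=A(h)+\eps^{-2}\norm h^2_{L^2(\X)} .
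\]
We have $A'\ge A$ on $V$ and $A'\ge e^{2g}A$ on $W$. By the min-max principle, $\det A'\ge e^{2g\dim W}\det A$.

By Sylvester's identity and the chain rule \citep[Lemma~5.3]{gpucb}, $\det A=\det(I+\eps^{-2}K_n)=\prod_{j\le n}(1+\eps^{-2}\tilde p_j^2)$. Here $\tilde p_j^2$ is the posterior variance at $x_j$ when the earlier observations carry noise of variance $\eps^2$. Since $\tilde p_j\ge p_j$,
\[
\det A\ge\prod_{j\le n}\eps^{-2}\max(p_j,\eps)^2.
\]
For $j\le n$, $v_j$ vanishes at $x_1,\dots,x_{j-1}$, so $|v_j|\le s_{j-1}$ on $\X$. Since $s_{j-1}>\eps$, this gives $A'(v_j)\le(n+2)\eps^{-2}s_{j-1}^2$. For $j>n$, $v_j$ vanishes on the design, and $\sum_{j>n}v_j(x)^2\le\sigma_n(x)^2\le\eps^2$. Hence $\prod_{j>n}A'(v_j)\le e$. By Hadamard's inequality,
\[
\det A'\le e\,(n+2)^n\prod_{j\le n}\eps^{-2}s_{j-1}^2 .
\]
The three bounds give $2g\dim W\le2\mathcal D(t)+n\log(n+2)+1$.
\end{proof}

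\subsection{Every Ball Holds Much Information}

\begin{lemma}\label{lem:ball}
Let $U\subset\X$ be an open ball and let $c_0>0$. There is $c>0$ such that, for all large $t$, the inequality
\begin{equation}\label{eq:conc}
\norm w_{L^2(\X)}\ge e^g\Big(\eps\norm w+\sup_{\X\setminus U}|w|\Big)\qquad\text{for all }w\in W
\end{equation}
holds for some finite-dimensional subspace $W\subset\Hk$ with
\begin{enumerate}
\item $\dim W\ge c(t/\log t)^d$ and $g=ct/\log t$.
\end{enumerate}
If $c_0t\le\Omega(t/2)\le t^2$, it also holds for some $W$ with
\begin{enumerate}[resume]
\item $\dim W\ge c\,\Omega(t/2)^d$ and $g=ct$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $U$ has center $0$ and radius $\rho\le1/2$. Then $|x|\le1$ on $\X$. Let $Q$ be the cube inscribed in the ball of center $0$ and radius $\rho/2$. The function $\varphi(x)=\prod_l\sinc x_l$ is square integrable and has its spectrum in $[-1,1]^d$. It satisfies $e^{-|x|^2/5}\le\varphi(x)\le e^{-|x|^2/6}$ on $\X$.

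(i) Let $N=\lfloor t/((2d+8)\log t)\rfloor$ and $m=\lfloor\kappa N\rfloor$, where the constant $\kappa\in(0,1)$ is fixed below. Let $z(x)=(N\sin(x_l/N))_{l\le d}$. For large $N$, we have $0.9|x_l|\le|z_l(x)|\le|x_l|$ on $\X$, and the Jacobian of $z$ is at most $1$. Let $W$ consist of the functions
\[
w(x)=\varphi(x)\,(1-|z(x)|^2)^N\,q(z(x)),
\]
where $q$ is a polynomial of degree at most $m$ in each variable. Its dimension is $(m+1)^d$.

Normalize $\norm q_{L^2(Q/2)}=1$. Expanding $q$ in Legendre polynomials gives $|q|\le(C\Lambda)^{dm}$ on $[-\Lambda,\Lambda]^d$, for all $\Lambda\ge1$. Since $z(Q)\supset Q/2$,
\[
\norm w_{L^2(\X)}\ge c(1-\rho^2/4)^N,\qquad\sup_{\X\setminus U}|w|\le(1-0.81\rho^2)^NC^{dm}.
\]
For $\kappa$ small, the last bound is at most $(1-\rho^2/2)^N$. The spectrum of $w$ lies in $[-4,4]^d$, and on all of $\R^d$,
\[
|w|\le|\varphi|\,(dN^2)^N(CN)^{dm}\le|\varphi|\,N^{(d+4)N}\le|\varphi|\,e^{t/2}.
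\]
By~\eqref{eq:band}, $\eps\norm w\le Ce^{-t/2}\le(1-\rho^2/2)^N$. This proves~\eqref{eq:conc} with $g=cN$.

(ii) Let $L=\Omega(t/2)/(2\sqrt d)$ and $N=\lfloor\min(L,t)\rfloor\ge ct$. Let $W$ consist of the functions $w=\varphi^Nq$, where $q$ is a real trigonometric polynomial with period cell $Q$ and frequencies in $[-L,L]^d$. Its dimension is of order $L^d$.

Normalize $\sup|q|=1$. By Parseval's identity and the Cauchy--Schwarz inequality, $\norm q_{L^2(Q)}\ge cL^{-d/2}$. Hence
\[
\norm w_{L^2(\X)}\ge cL^{-d/2}e^{-N\rho^2/20},\qquad\sup_{\X\setminus U}|w|\le e^{-N\rho^2/6}.
\]
The spectrum of $w$ lies in $[-2L,2L]^d\subset\{|\xi|\le\Omega(t/2)\}$. By~\eqref{eq:band}, $\eps\norm w\le Ce^{-t/2}\le Ce^{-N\rho^2/6}$. Since $L\le t^2$, this proves~\eqref{eq:conc} with $g=ct$.
\end{proof}

\subsection{Conclusion of the Proof}

Fix an open ball $U\subset\X$. Let $t$ be large and tame, and let $(W,g)$ be given by Lemma~\ref{lem:ball}. Suppose that at most $\frac12\dim W$ of the first $n(t)$ queries lie in $U$. The functions of $W$ that vanish at these queries form a subspace of dimension at least $\frac12\dim W$. By~\eqref{eq:conc}, this subspace satisfies the hypothesis of Lemma~\ref{lem:det} with $g-\frac12\log n\ge g/2$ in place of $g$. Lemmas~\ref{lem:det} and~\ref{lem:deficit} then give
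\begin{equation}\label{eq:final}
g\dim W\le C(t^2+t^{d+3/4}).
\end{equation}
It remains to find arbitrarily large tame $t$ at which~\eqref{eq:final} fails.

Let $t_j=40^j$. Infinitely many $t_j$ are tame. Otherwise, $\omega(t_j^{1+a})\le20t_j$ for all large $j$, so that $\omega(r)\le Cr^{1/(1+a)}$ for large $r$ and $\mathcal I<\infty$.

\paragraph{Case $d\ge2$.} Lemma~\ref{lem:ball}(i) gives $g\dim W\ge c(t/\log t)^{d+1}$, so~\eqref{eq:final} fails for all large tame $t$. Hence $U$ contains at least $c(t/\log t)^d$ of the first $n(t)$ queries.

\paragraph{Case $d=1$, $k$ not analytic.} Since $\liminf\omega(r)/r=0$ and $\Omega$ is nondecreasing, the ratios $\Omega(t_j/2)/t_j$ are unbounded. They are also unbounded along the tame $t_j$. This is clear if all large $t_j$ are tame. Otherwise, for infinitely many $j$, $t_j$ is tame and $t_{j-1}$ is not, and then $\Omega(t_j/2)=\Omega(20t_{j-1})>t_{j-1}^{1+a}$.

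Along a sequence of tame $t$ with $\Omega(t/2)/t\to\infty$, Lemma~\ref{lem:ball}(ii) applies with $c_0=1$ and gives $g\dim W/t^2\to\infty$. So~\eqref{eq:final} fails, and $U$ contains a query.

\paragraph{Positive Fractions.} Let $d\ge2$. For the SE and RQ kernels, all large $t$ are tame.

For the SE kernel, $\Omega(20t)\le C\sqrt t$ gives $m(t)\le Ct/\log t$. By Lemma~\ref{lem:deficit}, $n(t)\le C(t/\log t)^d$. We have shown that at least $c(t/\log t)^d$ of these queries lie in $U$.

For the RQ kernel, $\Omega(t)$ is of order $t$, so $m(t)\le Ct$ and $n(t)\le Ct^d$. Lemma~\ref{lem:ball}(ii) gives $g\dim W\ge ct^{d+1}$, so~\eqref{eq:final} fails, and at least $ct^d$ of these queries lie in $U$.

In both cases, given a large $n$, choose the integer $t$ with $n(t)\le n<n(t+1)$. The number of the first $n$ queries that lie in $U$ is then at least $c\,n(t+1)\ge cn$. \qed

\end{document}
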